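\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{microtype}
\usepackage{booktabs,array}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}[theorem]{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,\, #2 \rangle}
\newcommand{\norm}[1]{\| #1 \|}
\newcommand{\argmin}{\operatorname{arg\,min}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcolumntype{P}[1]{>{\raggedright\arraybackslash}p{#1}}

\title{A Short Proof of the Iterate Convergence of AdaGrad for Generalized Smooth Convex Optimization}
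\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give short, self-contained proofs of the sequential convergence theorems of Besan\c{c}on and Le for the scalar, diagonal and full-matrix versions of AdaGrad (AdaNorm, AdaDiag, AdaFull). Their central theorem concerns convex functions with a minimizer and a locally Lipschitz gradient: convergence of the iterates, boundedness of the iterates and square summability of the gradients are equivalent. We prove it for the three versions at once with two telescoping sums, after rescaling the AdaGrad metric so that it decreases. Under $(L_0,L_1)$-smoothness, one more telescoping sum replaces their barrier argument. The shorter proofs also give stronger statements. AdaDiag and AdaFull converge from every starting point in $\R^n$ for step sizes up to $1/(4nL_1)$ and $1/(4\sqrt{n}L_1)$ respectively, and AdaNorm converges for every step size as soon as the gradient is locally Lipschitz.
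\end{abstract}

\section{Introduction}

\paragraph{Setting} We study the AdaGrad algorithms \citep{duchi2011,mcmahan2010} applied to
\[
  \underset{x \in \R^n}{\mathrm{Minimize}} \quad f(x),
\]
for a convex function $f$ that attains its minimum and has a locally Lipschitz gradient. The question is \emph{sequential convergence}: do the iterates tend to a single minimizer? \citet{besancon2026} showed that they do exactly when they are bounded, and exactly when the squared gradient norms are summable. They then verified this criterion under several generalized smoothness assumptions. Our theorem numbers for that paper refer to its revised version, which removes the restriction $\eta \leq 1/(2L_1)$ that the August 2026 version imposed on the step size of \ref{step:norm}.

\paragraph{Why another proof?} Two difficulties account for most of the length of the existing arguments. First, the metric in which AdaGrad is a gradient method grows along the run. This is handled one variant at a time, through the theory of variable metric quasi-Fej\'er sequences. Second, under $(L_0,L_1)$-smoothness, the bound on the accumulated error in the descent inequality exceeds the accumulated gain by a logarithmic factor. This is handled by constructing an interval that the sum of the squared gradient norms can neither enter nor jump over. Each difficulty disappears if the relevant one-step inequality is multiplied by a suitable scalar before it is summed.

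\paragraph{Contributions.} We reprove all the sequential convergence theorems of \citet{besancon2026}. Table~\ref{tab:summary} compares the arguments.

\begin{table}[htbp]
\centering\small
\begin{tabular}{P{0.22\textwidth}P{0.41\textwidth}P{0.25\textwidth}}
\toprule
Result & Proof in \citet{besancon2026} & Proof in this paper \\
\midrule
Convergence criterion (\textbf{Theorem~\ref{thm:criterion}})
 & Two variants via \citet{traore2021}; the third via convergence of the metrics, a resolvent integral for the square root and a theorem of \citet{combettes2013}
 & One argument for all variants, in a decreasing metric \\
\addlinespace
\ref{step:norm} (\textbf{Theorem~\ref{thm:norm}})
 & Induction on a radius, using two global consequences of $(L_0,L_1)$-smoothness
 & One inequality, using smoothness on a fixed ball \\
\addlinespace
\ref{step:diag}, \ref{step:full} (\textbf{Theorem~\ref{thm:matrix}})
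 & Two barriers, a sign analysis between them, a bound on gradient growth and a first-crossing argument
 & One weighted telescoping sum \\
\bottomrule
\end{tabular}
\caption{Ingredients of the known proofs and of the proofs given here.}
\label{tab:summary}
\end{table}

\begin{enumerate}[leftmargin=*]
\item We prove the convergence criterion directly (cf.\ Theorem~\ref{thm:criterion}). The proof uses no earlier result on AdaGrad or on quasi-Fej\'er sequences.
\item We show that \ref{step:norm} converges for every step size without any global smoothness assumption (cf.\ Theorem~\ref{thm:norm}). This contains the known $(L_0,L_1)$-smooth case, and confirms for this variant a conjecture of \citet[Section~4]{traore2021}.
\item For \ref{step:diag} and \ref{step:full}, we obtain step size thresholds that are larger than the known ones and depend only on $L_1$ and $n$ (cf.\ Theorem~\ref{thm:matrix}).
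\item The theorem on polynomially modifiable smoothness follows at once, and its polynomial growth condition turns out to be unnecessary (cf.\ Corollary~\ref{cor:modifiable}).
\end{enumerate}

\paragraph{Related work.} For convex functions with a globally Lipschitz gradient, \citet{traore2021} proved the sequential convergence of \ref{step:norm} and \ref{step:diag}, building on \citet{ward2019} and \citet{combettes2013}. We keep their plan, which is to prove that the gradients are square summable and then to expand the distance to a minimizer in the AdaGrad metric. Absorbing multiplicative errors into a scalar weight is a classical device \citep{robbins1971}; we apply it to the AdaGrad matrix before taking its square root. The log-determinant estimate in Lemma~\ref{lem:basic} is the one of \citet{hazan2007}. Our passage from boundedness to summability is the argument of \citet{besancon2026} for \ref{step:full}, written so that it covers every variant.

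The $(L_0,L_1)$ condition comes from \citet{zhang2020}, and its first-order form below from \citet{vankov2025}. Rates for stochastic nonconvex problems are known under this condition for \ref{step:norm} \citep{wang2023} and \ref{step:diag} \citep{hong2024}, and under a coordinatewise version of it for \ref{step:diag} \citep{liu2025}. Two of our devices have precedents in other settings. Dividing the objective value by a power of the accumulated squared gradients appears in the analysis of stochastic \ref{step:norm} by \citet{jin2022}. Using regularity of $f$ only around a minimizer is familiar from normalized subgradient methods; see \citet{grimmer2019} and the work of Shor discussed there.

\section{Problem formulation and main tools}

This section fixes the algorithms and the smoothness notions, collects three standard estimates, and proves the convergence criterion.

\subsection{The three AdaGrad variants}

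\begin{algo}[AdaGrad]\label{alg:adagrad}
Given $x_0 \in \R^n$ and $\eta, \delta > 0$, set $G_{-1} = \delta^2 I$. For $k \geq 0$, let
\[
  g_k = \nabla f(x_k), \qquad v_k = G_k^{-1/2} g_k, \qquad x_{k+1} = x_k - \eta v_k,
\]
where $G_k$ is given by one of the rules
\begin{align}
G_k &= G_{k-1} + \norm{g_k}^2 I, \tag{AdaNorm}\label{step:norm}\\
G_k &= G_{k-1} + \diag(g_k g_k^\top), \tag{AdaDiag}\label{step:diag}\\
G_k &= G_{k-1} + g_k g_k^\top. \tag{AdaFull}\label{step:full}
\end{align}
\end{algo}

We write $\norm{u}_W^2 = \ip{u}{Wu}$ and
\[
  S_k = \sum_{j=0}^k \norm{g_j}^2, \qquad b_k = \sqrt{\delta^2 + S_k}, \qquad F_k = \frac{f(x_k) - \inf f}{\eta} \geq 0,
\]
with $S_{-1} = 0$ and $b_{-1} = \delta$. Each of the three rules satisfies
\begin{equation}\label{eq:order}
  0 \preceq G_k - G_{k-1} \preceq \norm{g_k}^2 I, \qquad\text{hence}\qquad \delta^2 I \preceq G_k \preceq b_k^2 I.
\end{equation}

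\subsection{Smoothness assumptions}

If $\norm{\nabla f(y') - \nabla f(x)} \leq L\norm{y' - x}$ for every $y'$ in the segment $[x,y]$, integration along this segment gives the descent inequality
\begin{equation}\label{eq:descent}
  f(y) \leq f(x) + \ip{\nabla f(x)}{y - x} + \frac{L}{2}\norm{y - x}^2.
\end{equation}
A locally Lipschitz gradient is Lipschitz on every closed ball, so that \eqref{eq:descent} holds on such a ball with a single constant $L$.

\begin{definition}[$(L_0,L_1)$-smoothness]\label{def:smooth}
Let $L_0 \geq 0$ and $L_1 > 0$. We call a differentiable function $f$ $(L_0,L_1)$-smooth when, for all $x, y \in \R^n$,
\[
  \norm{\nabla f(y) - \nabla f(x)} \leq \bigl(L_0 + L_1\norm{\nabla f(x)}\bigr)\,\frac{e^{L_1\norm{y-x}} - 1}{L_1}.
\]
\end{definition}

This class contains the twice differentiable functions with $\norm{\nabla^2 f} \leq L_0 + L_1\norm{\nabla f}$ (cf.\ Appendix~\ref{app:facts}). Since $e^t - 1 \leq 2t$ on $[0,1]$, an $(L_0,L_1)$-smooth function has a locally Lipschitz gradient, and it satisfies \eqref{eq:descent} with
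\begin{equation}\label{eq:local-L}
  L = 2\bigl(L_0 + L_1\norm{\nabla f(x)}\bigr) \qquad\text{whenever } L_1\norm{y - x} \leq 1.
\end{equation}

\subsection{The convergence criterion}

\begin{lemma}[Standard estimates]\label{lem:basic}
Let $f$ be differentiable and bounded below.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item $\norm{v_k} \leq 1$ for \ref{step:norm} and \ref{step:full}, and $\norm{v_k} \leq \sqrt{n}$ for \ref{step:diag}.
\item $\sum_{k=0}^T \norm{v_k}^2 \leq 2n\ln(b_T/\delta)$ for all $T \geq 0$.
\item If \eqref{eq:descent} holds for $(x,y) = (x_k, x_{k+1})$ with constant $L$, then
\[
  F_{k+1} - F_k \leq -(b_k - b_{k-1}) + \frac{\eta L}{2}\norm{v_k}^2.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Depending on the variant, the matrix $P_k = G_k^{-1/2}(G_k - G_{k-1})G_k^{-1/2}$ equals $\norm{v_k}^2 I$, $\diag(v_k v_k^\top)$ or $v_k v_k^\top$. Its eigenvalues are less than $1$, because $I - P_k = G_k^{-1/2}G_{k-1}G_k^{-1/2} \succ 0$. This gives (a). Applying $t \leq -\ln(1-t)$ to these eigenvalues, we get
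\[
  \norm{v_k}^2 \leq \tr P_k \leq -\ln\det(I - P_k) = \ln\det G_k - \ln\det G_{k-1}.
\]
Summing and using $\det G_T \leq b_T^{2n}$ gives (b). Finally, (c) is \eqref{eq:descent} divided by $\eta$, since \eqref{eq:order} yields $\ip{g_k}{v_k} \geq \norm{g_k}^2/b_k = (b_k^2 - b_{k-1}^2)/b_k \geq b_k - b_{k-1}$.
\end{proof}

\begin{theorem}[{Convergence criterion; \citealp[Theorem~6]{besancon2026}}]\label{thm:criterion}
Suppose that $f:\R^n \to \R$ is convex, that $\nabla f$ is locally Lipschitz and that $\argmin f \neq \emptyset$. For each variant of Algorithm~\ref{alg:adagrad}, every $x_0$ and all $\eta, \delta > 0$, these properties are equivalent:
\begin{enumerate}[label=\textup{\arabic*)},leftmargin=*]
\item $x_k$ tends to a minimizer of $f$;
\item $\sup_k \norm{x_k} < \infty$;
\item $\sum_k \norm{g_k}^2 < \infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
The implication $1) \Rightarrow 2)$ is clear.

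\smallskip\noindent
$2) \Rightarrow 3)$. Let $L$ be a Lipschitz constant of $\nabla f$ on a closed ball containing the iterates. Summing Lemma~\ref{lem:basic}(c) and using Lemma~\ref{lem:basic}(b), we get
\[
  b_T - \delta \leq F_0 + \eta L n \ln(b_T/\delta) \qquad\text{for all } T,
\]
so $b_T$ is bounded.

\smallskip\noindent
$3) \Rightarrow 1)$. Let $c_k = e^{-S_k/(2\delta^2)} \leq 1$, and note that $c := \inf_k c_k > 0$. By \eqref{eq:order},
\[
  G_k \preceq \bigl(1 + \norm{g_k}^2/\delta^2\bigr) G_{k-1} \preceq e^{\norm{g_k}^2/\delta^2} G_{k-1},
\]
that is, $c_k^2 G_k \preceq c_{k-1}^2 G_{k-1}$. The matrix square root is monotone (cf.\ Appendix~\ref{app:facts}), so the matrices $W_k = c_k G_k^{1/2}$ satisfy
\[
  c\,\delta I \preceq W_k \preceq W_{k-1} \preceq W_{-1} = \delta I.
\]
Let $z$ be any minimizer. We have $W_k v_k = c_k g_k$ and, by convexity, $\ip{g_k}{x_k - z} \geq 0$. Therefore
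\begin{align*}
  \norm{x_{k+1} - z}_{W_k}^2
  &= \norm{x_k - z}_{W_k}^2 - 2\eta c_k\ip{g_k}{x_k - z} + \eta^2 c_k\ip{g_k}{v_k}\\
  &\leq \norm{x_k - z}_{W_{k-1}}^2 + \frac{\eta^2}{\delta}\norm{g_k}^2.
\end{align*}
Summing from an arbitrary index $m$ and dividing by $\delta$ gives
\begin{equation}\label{eq:stability}
  c\,\sup_{k \geq m}\norm{x_k - z}^2 \leq \norm{x_m - z}^2 + \frac{\eta^2}{\delta^2}\sum_{j \geq m}\norm{g_j}^2.
\end{equation}
With $m = 0$, this shows that the iterates are bounded, so a subsequence tends to some point $\bar{x}$. Since $g_k \to 0$, we have $\nabla f(\bar{x}) = 0$, and $\bar{x}$ is a minimizer. Now take $z = \bar{x}$ in \eqref{eq:stability} and let $m \to \infty$ along the subsequence. The right-hand side tends to $0$, hence $x_k \to \bar{x}$.
\end{proof}

\section{Convergence under $(L_0,L_1)$-smoothness}

We now verify the criterion. For \ref{step:norm}, the assumptions of Theorem~\ref{thm:criterion} already suffice, so the next statement contains \citet[Theorem~7]{besancon2026}.

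\begin{theorem}[Sequential convergence of \ref{step:norm}]\label{thm:norm}
Suppose that $f:\R^n \to \R$ is convex, that $\nabla f$ is locally Lipschitz and that $\argmin f \neq \emptyset$. For every $x_0$ and all $\eta, \delta > 0$, the iterates of \ref{step:norm} tend to a minimizer of $f$.
\end{theorem}

\begin{proof}
Fix a minimizer $z$, and let $L$ be a Lipschitz constant of $\nabla f$ on the closed ball with center $z$ and radius $\eta$. The step $u_k = x_k - x_{k+1} = \eta g_k/b_k$ has norm at most $\eta$. Using convexity, then $f(x_k) \geq f(z)$ and \eqref{eq:descent} for the pair $(z, z + u_k)$, we get
\[
  \ip{g_k}{x_{k+1} - z} = \ip{g_k}{x_k - (z + u_k)} \geq f(x_k) - f(z + u_k) \geq -\frac{L}{2}\norm{u_k}^2.
\]
Consequently,
\[
  \norm{x_k - z}^2 - \norm{x_{k+1} - z}^2 = \norm{u_k}^2 + \frac{2\eta}{b_k}\ip{g_k}{x_{k+1} - z} \geq \Bigl(1 - \frac{\eta L}{b_k}\Bigr)\norm{u_k}^2.
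\]
If the nondecreasing sequence $b_k$ ever reaches $\eta L$, then $\norm{x_k - z}$ is nonincreasing from that index on, and the iterates are bounded. Otherwise $\sum_k \norm{g_k}^2 < \infty$. Theorem~\ref{thm:criterion} applies in both cases.
\end{proof}

For \ref{step:diag}, some restriction on $\eta$ is necessary \citep[Theorem~10]{besancon2026}. The following restriction does not involve $x_0$, $\delta$ or $L_0$.

\begin{theorem}[Sequential convergence of \ref{step:diag} and \ref{step:full}]\label{thm:matrix}
Suppose that $f:\R^n \to \R$ is convex and $(L_0,L_1)$-smooth, that $\argmin f \neq \emptyset$, and that
\[
  0 < \eta \leq \frac{1}{4nL_1} \ \text{ for \ref{step:diag}}, \qquad 0 < \eta \leq \frac{1}{4\sqrt{n}L_1} \ \text{ for \ref{step:full}}.
\]
For every $x_0$ and every $\delta > 0$, the iterates tend to a minimizer of $f$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:criterion}, it is enough to show that $b_k$ is bounded. Let $w_k = \norm{v_k}/(2\sqrt{n})$. Lemma~\ref{lem:basic}(a,b) and the condition on $\eta$ give
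\begin{equation}\label{eq:w}
  \eta L_1\norm{v_k} \leq \frac{1}{4\sqrt{n}}, \qquad w_k \leq 1, \qquad \sum_{k=0}^T w_k^2 \leq \frac12\ln\frac{b_T}{\delta}.
\end{equation}
The first bound shows that \eqref{eq:local-L} applies to $(x_k, x_{k+1})$, and that $2\eta L_1\norm{v_k}^2 \leq w_k$. With $A = 8n\eta L_0$, Lemma~\ref{lem:basic}(c) thus yields
\[
  2(F_{k+1} - F_k) \leq -2(b_k - b_{k-1}) + \norm{g_k}w_k + A w_k^2.
\]
The vector $(\norm{g_k}, b_{k-1})$ has norm $b_k$, and $(w_k, 1 - w_k^2)$ has norm at most $1$. By the Cauchy--Schwarz inequality, $\norm{g_k}w_k + b_{k-1}(1 - w_k^2) \leq b_k$. Hence
\[
  2(F_{k+1} - F_k) \leq -(b_k - b_{k-1}) + (b_{k-1} + A)\,w_k^2.
\]
Divide by $b_{k-1}$. Since $F_{k+1}/b_k \leq F_{k+1}/b_{k-1}$ and $t - 1 \geq \ln t$, we obtain
\begin{equation}\label{eq:weighted}
  \frac{2F_{k+1}}{b_k} - \frac{2F_k}{b_{k-1}} \leq -\ln\frac{b_k}{b_{k-1}} + \Bigl(1 + \frac{A}{b_{k-1}}\Bigr) w_k^2.
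\end{equation}
Suppose that $b_k \to \infty$. Then $1 + A/b_{k-1} \leq 3/2$ for all but finitely many $k$. Summing \eqref{eq:weighted} over $0 \leq k \leq T$, and using $F_{T+1} \geq 0$ and \eqref{eq:w}, we find a constant $C$ such that
\[
  \ln\frac{b_T}{\delta} \leq C + \frac34\ln\frac{b_T}{\delta} \qquad\text{for all } T.
\]
This contradicts $b_T \to \infty$.
\end{proof}

The division by $b_{k-1}$ is what removes the barriers. Summing the descent inequality without weights sets a gain of order $b_T$ against an error bound of order $b_T\sqrt{\ln b_T}$, which is informative only for a bounded range of $b_T$. In \eqref{eq:weighted}, the gain and the error bound both sum to multiples of $\ln b_T$, and it remains to compare two constants.

\begin{remark}
Theorem~\ref{thm:matrix} contains \citet[Theorem~8]{besancon2026}, which provides a threshold $\eta^\star(\delta, \mathcal{C}, L_0, L_1)$ valid for starting points in a compact set $\mathcal{C}$. It also covers the explicit thresholds of their Remark~9. These equal ours divided by $\sqrt{\ln K}$, for a quantity $K \geq 91$ that depends on the variant and on $n$, $\delta$, $\mathcal{C}$, $L_0$ and $L_1$.
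\end{remark}

\section{Convergence under polynomially modifiable smoothness}

\citet{besancon2026} call $f$ \emph{polynomially modifiable smooth} if it is $(P(1/\ell_j), \ell_j)$-smooth for all $j$, for some polynomial $P$ and some positive sequence $\ell_j \to 0$. Their Theorem~15 gives convergence for every step size on this class. Our thresholds do not involve $L_0$, so the polynomial plays no role.

\begin{corollary}[Arbitrary step sizes]\label{cor:modifiable}
Suppose that $f:\R^n \to \R$ is convex and that $\argmin f \neq \emptyset$. Suppose also that there are arbitrarily small $L_1 > 0$ for which $f$ is $(L_0,L_1)$-smooth with some $L_0$ depending on $L_1$. For each variant of Algorithm~\ref{alg:adagrad}, every $x_0$ and all $\eta, \delta > 0$, the iterates tend to a minimizer of $f$.
\end{corollary}

\begin{proof}
Choose such a pair $(L_0, L_1)$ with $L_1 \leq 1/(4n\eta)$, and apply Theorem~\ref{thm:norm} or Theorem~\ref{thm:matrix}.
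\end{proof}

A function with an $L$-Lipschitz gradient is $(L, L_1)$-smooth for every $L_1 > 0$, because $e^t - 1 \geq t$. Corollary~\ref{cor:modifiable} therefore includes the theorem of \citet{traore2021} and its extension to \ref{step:full} \citep[Corollary~16]{besancon2026}.

\section{Conclusion}

Two scalar weights reduce the sequential convergence of AdaGrad to telescoping sums. The weight $e^{-S_k/(2\delta^2)}$ makes the metric decrease, and the weight $1/b_{k-1}$ puts the gain and the error of the descent inequality on the same scale. We have not optimized the thresholds of Theorem~\ref{thm:matrix}. In particular, our argument does not answer the question of \citet{besancon2026} whether \ref{step:full} needs any step size restriction on convex $(L_0,L_1)$-smooth functions.

\appendix

\section{Two classical facts}\label{app:facts}

\paragraph{The square root is monotone.} Let $X$ and $Y$ be symmetric positive definite matrices with $X^2 \succeq Y^2$. If $(X - Y)u = \lambda u$ with $u \neq 0$, then
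\[
  0 \leq \norm{Xu}^2 - \norm{Yu}^2 = \ip{(X - Y)u}{(X + Y)u} = \lambda\ip{u}{(X + Y)u}.
\]
Thus every eigenvalue $\lambda$ of $X - Y$ is nonnegative, and $X \succeq Y$.

\paragraph{The Hessian condition implies Definition~\ref{def:smooth}.} This is part of \citet[Lemma~2.5]{vankov2025}. Suppose that $\norm{\nabla^2 f} \leq L_0 + L_1\norm{\nabla f}$ on $\R^n$. Fix $x, y$ and let
\[
  h(t) = L_0 + L_1\norm{\nabla f(x)} + L_1\norm{\nabla f(x + t(y - x)) - \nabla f(x)}.
\]
The Hessian at $x + t(y-x)$ has norm at most $h(t)$, so
\[
  h(t) \leq h(0) + L_1\norm{y - x}\int_0^t h(s)\,ds.
\]
Gr\"onwall's inequality gives $h(1) \leq h(0)\,e^{L_1\norm{y - x}}$, which rearranges to the inequality of Definition~\ref{def:smooth}.

\end{document}
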